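\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\tm}{\tau_{\max}}
\newcommand{\tmm}{\tau_{\max_2}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\perc}{\mathrm{perc}}
\newcommand{\tops}{\mathrm{top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Bounds on Maximal Leakage\\over Arbitrary Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Makur and Singh bounded the growth of maximal leakage when one more node of a Bayesian network is observed. Their bound requires two of the channels to satisfy a condition that guarantees a minimal coupling. In this paper, we remove both conditions and determine the best possible bound of this kind. It is never larger than theirs, and for an $n$-ary source it can be smaller by a factor of order $\sqrt n$ even when their conditions hold. We then bound the leakage of a whole network using only the leakages of its individual channels. This gives the exact adaptive composition theorem for every finite source alphabet, and decay bounds for arbitrary graphs that involve no alphabet sizes. Finally, we show that the worst-case leakage of a cascade depends on the parity of the number of links that leak less than one bit.
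\end{abstract}

\section{Introduction}
Suppose that a secret $X\in[n]\triangleq\{1,\dots,n\}$ enters a system of noisy components, and that an adversary sees some of their outputs. How much can the adversary learn, given how much each component leaks? A standard measure for this purpose is maximal leakage \cite{IWK}, the logarithm of the largest factor by which an observation $Y$ improves the chance of guessing a randomized function of $X$. When $X$ has full support, it equals
\begin{equation}
\cL(X\to Y)=\log\tm(P_{Y|X}),\qquad \tm(P_{Y|X})\triangleq\sum_y\max_x P_{Y|X}(y|x).
\end{equation}
As in \cite{MS25}, we call $\tm$ the \emph{leakage exponent}, and we model the system as a Bayesian network. Thus, each node $U\ne X$ of a directed acyclic graph is generated from its parents by a channel $P_{U|\pa(U)}$.

The main theorem of Makur and Singh \cite[Theorem 2]{MS25} bounds the leakage exponent after a node $U$ is added to an observed set $V$. It assumes that $\tmm(P_{V|X})\le1$ and $\tmm(P_{U|\pa(U)})\le1$, where $\tmm$ sums the second largest entries of the columns of a channel. This assumption already fails when $V$ is one bit of a longer secret, and relaxing it is posed as a problem in \cite{MS25}.

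\subsubsection*{Main Contributions}
Theorem \ref{thm:main} gives a bound that holds for all channels. It uses the same data as the bound of \cite{MS25}, is never larger, and is attained for every value of those data. A closed-form version (Corollary \ref{cor:simple}) reads
\begin{equation}\label{eq:simple}
\tm(P_{V,U|X})\le\tm(P_{V|X})+(\kappa-1)\big(\tmm(P_{V|X})-\tau(P_{V,\pa(U)|X})\big),
\end{equation}
where $\kappa=\tm(P_{U|\pa(U)})$ and $\tau$ is the Doeblin coefficient. In comparison, \cite[Corollary 1]{MS25} needs both assumptions and has $\tm$ in place of $\tmm$.

We also prove three results that use only the graph, the individual leakage exponents, and possibly $n$. Theorem \ref{thm:cut} is a cut bound that solves the adaptive composition problem exactly for every $n$. Theorem \ref{thm:decay} shows how unobserved nodes dissipate leakage, uniformly over all alphabets. Theorem \ref{thm:chain} determines the worst case for cascades, exactly when an odd number of links leak less than one bit, and within a factor of two otherwise.

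\subsection{Related Literature}
The basic properties of maximal leakage, including data processing and sub-additivity, are established in \cite{IWK}. Sub-additivity under adaptive composition appears in \cite{EGI}. Issa and Wagner \cite{IW} found the optimal adaptive composition theorem for a binary secret, where erasure channels are extremal. Optimization under a maximal leakage constraint is treated by linear programming in \cite{WWS}, and the fractional sums of largest entries that we use below appear in the leakage-distortion tradeoff of \cite{SCOS}.

Bounds over networks go back to Evans and Schulman \cite{ES}. Polyanskiy and Wu \cite{PW} proved one-node recursions and percolation bounds for the contraction coefficients of Kullback-Leibler divergence and total variation (TV) distance, and \cite{MS24} did so for Doeblin coefficients. The TV bounds control maximal leakage through $\tm(P_{Y|X})-1\le\sum_{x\ge2}\|P_{Y|X=x}-P_{Y|X=1}\|_{\mathsf{TV}}$. This loses a factor $n-1$, which is exponential in the length of the secret. More recent work studies nonlinear contraction of Doeblin coefficients \cite{LLMS} and TV contraction under pointwise maximal leakage constraints \cite{GSOS}. To our knowledge, the network bound of \cite{MS25} has not been improved.

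\section{Background and Preliminaries}
All alphabets are finite, $n\ge2$, and logarithms are natural. Channels are row stochastic matrices, so that $KK'$ is the cascade of $K$ and $K'$. The data processing inequality \cite{IWK} states that $\tm(KK')\le\min\{\tm(K),\tm(K')\}$. We also write $\tm$ for the sum of the column maxima of any non-negative matrix. The Doeblin coefficient is $\tau(K)\triangleq\sum_u\min_zK(u|z)$.

For $a\in\R_+^n$ and real $t\ge0$, define
\begin{equation}
\tops_t(a)\triangleq\max\Big\{\sum_xg_xa_x:\ g\in[0,1]^n,\ \sum_xg_x\le t\Big\},\qquad
T_t(P_{Y|X})\triangleq\sum_y\tops_t\big(P_{Y|X}(y|\cdot)\big).
\end{equation}
For integer $t$, $\tops_t(a)$ is the sum of the $\min\{t,n\}$ largest entries of $a$. It is affine in $t$ between consecutive integers. In particular, $T_1=\tm$ and $T_2-T_1=\tmm$.

A \emph{$\kappa$-majorant} of a channel $K$ is a vector $\mu$ of total mass $\kappa$ with $K(u|z)\le\mu(u)$ for all $z,u$. One exists if and only if $\tm(K)\le\kappa$. If two probability mass functions (PMFs) $P,Q$ lie below such a vector, then, as in \cite[Theorem 3]{DSK},
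\begin{equation}\label{eq:tv}
\|P-Q\|_{\mathsf{TV}}=\sum_u\max\{P(u),Q(u)\}-1\le\min\{1,\kappa-1\}.
\end{equation}

The source $X$ has no parents. The observed set $V$ does not contain $X$, and its variables take values in $\cV$, which is a singleton if $V$ is empty. We write $U>V$ if $U\notin V\cup\{X\}$ and no directed path leads from $U$ to $V$. In this case, with $Z\triangleq\pa(U)$ taking values in $\cZ$ and $Q_x\triangleq P_{V,Z|X=x}$, we have
\begin{equation}\label{eq:markov}
P_{V,U|X}(v,u|x)=\sum_zQ_x(v,z)P_{U|Z}(u|z).
\end{equation}
The set $Z$ may intersect $V$ and may contain $X$.

\subsubsection*{Coupling-based Bound}
Given a coupling of the pairs $(V_x,Z_x)\sim Q_x$, $x\in[n]$, let $N$ be the number of distinct values among $V_1,\dots,V_n$, and let $\cE$ be the event $\{Z_1=\dots=Z_n\}$. In this notation, the result that we improve is the following.

\begin{proposition}[Coupling Bound {\cite[Theorems 1 and 2]{MS25}}]\label{prop:MS}
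Let $V$ be non-empty, $U>V$, and $\kappa=\tm(P_{U|Z})$. If $\tmm(P_{V|X})\le1$ and $\tmm(P_{U|Z})\le1$, then the simultaneous coupling constructed in \cite{MS25} satisfies $\E[N]=\tm(P_{V|X})$ and
\begin{equation}\label{eq:MS}
\tm(P_{V,U|X})\le\kappa\,\tm(P_{V|X})-(\kappa-1)\,\E[N\I_{\cE}].
\end{equation}
\end{proposition}

\section{Duality for Maximal Leakage}
In this section, we develop the tool that takes the place of minimal couplings. Its linear program is a form of the facility location relaxation studied in \cite{CFN}.

\begin{lemma}[Extremal Post-processing]\label{lem:dual}
Let $A$ be a matrix with finitely many rows $A_\phi\in\R_+^{\cZ}$, and let $\kappa\ge1$. Then
\begin{equation}\label{eq:dual}
\max_{K:\,\tm(K)\le\kappa}\tm(AK)=\min_{c\in\R_+^{\cZ}}\Big\{\|c\|_1+\kappa\max_\phi\|(A_\phi-c)_+\|_1\Big\},
\end{equation}
where $K$ ranges over channels from $\cZ$ to arbitrary finite alphabets.
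\end{lemma}

\begin{proof}
Let $\mu$ be a $\kappa$-majorant of $K$. Since $A_\phi\le c+(A_\phi-c)_+$, we have
\[
(A_\phi K)(u)\le(cK)(u)+\mu(u)\|(A_\phi-c)_+\|_1.
\]
Maximizing over $\phi$ and summing over $u$ shows that the left side of \eqref{eq:dual} is at most the right side.

The right side is the minimum of $\sum_zc(z)+\kappa r$ over $c,s,r\ge0$ subject to $c(z)+s(\phi,z)\ge A_\phi(z)$ and $r\ge\sum_zs(\phi,z)$. By linear programming duality, it equals the maximum of $\sum_{\phi,z}A_\phi(z)g(\phi,z)$ over $g,\mu\ge0$ subject to
\[
\sum_\phi g(\phi,z)\le1,\qquad g(\phi,z)\le\mu(\phi),\qquad\sum_\phi\mu(\phi)\le\kappa.
\]
Take an optimal pair and increase $\mu$ until its mass is $\kappa$. As $\kappa\ge1$, each $g(\cdot,z)$ can be increased to a PMF $K(\cdot|z)\le\mu$. Then $\tm(K)\le\kappa$ and $\tm(AK)\ge\sum_\phi(A_\phi K)(\phi)\ge\sum_{\phi,z}A_\phi(z)g(\phi,z)$.
\end{proof}

\section{Optimal Bounds over Bayesian Networks}
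We apply Lemma \ref{lem:dual} with one row for each rule $\phi:\cV\to[n]$ for guessing $X$ from $V$. Define
\begin{equation}
A_\phi(z)\triangleq\sum_vQ_{\phi(v)}(v,z),\qquad
F(\kappa)\triangleq\min_{c\in\R_+^{\cZ}}\Big\{\|c\|_1+\kappa\max_\phi\|(A_\phi-c)_+\|_1\Big\}.
\end{equation}
Like the right side of \eqref{eq:MS}, the number $F(\kappa)$ depends only on $\kappa$ and $P_{V,Z|X}$.

\begin{theorem}[Optimal Bound on Maximal Leakage in Bayesian Networks]\label{thm:main}
In any Bayesian network, let $U>V$ and $Z=\pa(U)$.
\begin{enumerate}
\item If $\tm(P_{U|Z})\le\kappa$, then $\tm(P_{V,U|X})\le F(\kappa)$.
\item For every $P_{V,Z|X}$ and every $\kappa\in[1,|\cZ|]$, equality holds for some channel $P_{U|Z}$ with $\tm(P_{U|Z})=\kappa$.
\item For every $\kappa\ge1$ and every coupling of $Q_1,\dots,Q_n$,
\[
F(\kappa)\le\kappa\,\E[N]-(\kappa-1)\,\E[N\I_{\cE}].
\]
In particular, $F(\kappa)$ is at most the right side of \eqref{eq:MS} whenever Proposition \ref{prop:MS} applies.
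\end{enumerate}
\end{theorem}

\begin{proof}
Write $K=P_{U|Z}$. For fixed $u$, choosing a maximizing $x$ for each $v$ amounts to choosing a rule $\phi$. So \eqref{eq:markov} gives
\[
\tm(P_{V,U|X})=\sum_u\max_\phi\sum_{v,z}Q_{\phi(v)}(v,z)K(u|z)=\tm(AK).
\]
Lemma \ref{lem:dual} now proves part 1 and supplies a channel $K$ with $\tm(K)\le\kappa$ that attains $F(\kappa)$. Append to its output a copy of $Z$ that is erased independently with probability $\delta$. As $\delta$ decreases from $1$ to $0$, the leakage exponent of the enlarged channel moves continuously from $\tm(K)$ to $|\cZ|$, so it equals $\kappa$ for some $\delta$. For this channel, $\tm(P_{V,U|X})$ is at least $F(\kappa)$ by data processing and at most $F(\kappa)$ by part 1. This proves part 2.

For part 3, take $c(z)=\E[N\I_{\cE}\I\{Z_1=z\}]$, so that $\|c\|_1=\E[N\I_\cE]$. We have
\[
A_\phi(z)=\E\Big[\sum_v\I\{V_{\phi(v)}=v,\ Z_{\phi(v)}=z\}\Big],\qquad\sum_v\I\{V_{\phi(v)}=v\}\le N.
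\]
The event $\cE$ therefore contributes at most $c(z)$ to $A_\phi(z)$. Its complement contributes at most $\E[N\I_{\cE^{\mathrm c}}]$ in total over all $z$. Hence, $\|(A_\phi-c)_+\|_1\le\E[N]-\E[N\I_\cE]$ for every $\phi$, and the claim follows.
\end{proof}

By part 2, no smaller bound can be stated in terms of $\kappa$ and $P_{V,Z|X}$. Part 3 also covers the extension to further channels with $n=4$ in \cite[Section V]{MS25}. The program defining $F$ can be large, but every choice of $c$ gives a valid bound. The same splitting argument also yields the following closed forms.

\begin{corollary}[Simplified Bounds on Leakage Exponent]\label{cor:simple}
Let $U>V$ and $\tm(P_{U|Z})\le\kappa$. Then \eqref{eq:simple} holds. Moreover, for every $\ell\in[n]$,
\begin{equation}\label{eq:list}
T_\ell(P_{V,U|X})\le T_{\ell\kappa}(P_{V|X})-\big(\min\{\ell\kappa,n\}-\ell\big)\,\tau(P_{V,Z|X}).
\end{equation}
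\end{corollary}

\begin{proof}
Fix $v$ and a $\kappa$-majorant $\mu$ of $K=P_{U|Z}$. Put $c(z)=\min_xQ_x(v,z)$, $\alpha_v=\|c\|_1$, and $r_x=P_{V|X}(v|x)-\alpha_v\ge0$. For each $u$, let $\Lambda_u$ consist of $\ell$ inputs $x$ with the largest values of $P_{V,U|X}(v,u|x)$. Set $g_x=\min\{1,\sum_{u:x\in\Lambda_u}\mu(u)\}$, so that $\sum_xg_x\le\ell\kappa$. By \eqref{eq:markov},
\begin{align*}
\sum_u\sum_{x\in\Lambda_u}P_{V,U|X}(v,u|x)
&=\ell\alpha_v+\sum_{x,z}\big(Q_x(v,z)-c(z)\big)\sum_{u:x\in\Lambda_u}K(u|z)\\
&\le\ell\alpha_v+\sum_xg_xr_x\le\ell\alpha_v+\tops_{\ell\kappa}(r).
\end{align*}
Now $\tops_t(r)=\tops_t(P_{V|X}(v|\cdot))-\min\{t,n\}\alpha_v$ and $\sum_v\alpha_v=\tau(P_{V,Z|X})$. Summing over $v$ proves \eqref{eq:list}. For \eqref{eq:simple}, take $\ell=1$ and use instead $\tops_\kappa(r)\le r_{(1)}+(\kappa-1)r_{(2)}$, where $r_{(1)}\ge r_{(2)}$ are the two largest entries of $r$.
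\end{proof}

When $\tmm(P_{V|X})\le1$, as assumed in \cite{MS25}, inequality \eqref{eq:simple} gives $\tm(P_{V,U|X})\le\tm(P_{V|X})+\kappa-1$. So in that regime the exponents combine at most additively, whereas the leading term of \eqref{eq:MS} is their product. For $n=2$, inequality \eqref{eq:simple} is the TV recursion of \cite[Theorem 8]{PW} with $\kappa-1$ in place of the Dobrushin coefficient.

\subsection{Application of Bounds to Small Networks}
\subsubsection*{Example 1}
Let $V$ and $U$ be conditionally independent observations of $X$, each equal to $X$ with probability $a$ and erased otherwise. Both channels have exponent $\kappa=1+(n-1)a$ and $\tmm=1-a$, so Proposition \ref{prop:MS} applies. Since $Z=X$, the event $\cE$ is impossible, and \eqref{eq:MS} gives $\kappa^2$. Inequality \eqref{eq:simple} gives the exact value $1+(n-1)(2a-a^2)$. For $a=1/(\sqrt n+1)$, the former is the trivial bound $n$ and the latter is less than $2\sqrt n$.

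\subsubsection*{Example 2}
Let $n\ge3$, and let $V$ be uniform on $[n]\setminus\{X\}$. Let $Z$ be a copy of $X$ that is independently erased with probability $\delta$. Let $U$ be uniform on $[n]\setminus\{Z\}$, which is all of $[n]$ after an erasure. Both $P_{V|X}$ and $P_{U|Z}$ have $\tm=\tmm=\kappa\triangleq n/(n-1)$, so both assumptions of Proposition \ref{prop:MS} fail. Taking $c$ to be mass $\delta\kappa$ on the erasure symbol in Theorem \ref{thm:main} gives
\[
\tm(P_{V,U|X})\le\delta\kappa+(1-\delta)\kappa^2.
\]
This is the exact value, as one sees by choosing $x\notin\{v,u\}$ in each column $(v,u)$.

\section{Bounds from Individual Leakage Exponents}
In this section, we fix a graph, a non-empty observed set $V$, the size $n$, and a \emph{budget} $\kappa_j\ge1$ for each non-source node $j$. Let $\Gamma$ be the supremum of $\tm(P_{V|X})$ over all finite alphabets for the non-source nodes and all channels with $\tm(P_{j|\pa(j)})\le\kappa_j$. The three theorems below are proved in the appendices.

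\subsection{Cuts and Adaptive Composition}
Inequality \eqref{eq:list} can be iterated, with the list size $\ell$ growing at each step. Let $Y_1,\dots,Y_k$ be non-source nodes, listed in topological order, with budgets $\kappa_1,\dots,\kappa_k$. For independent $\xi_1,\dots,\xi_k$ uniform on $[0,1)$, define
\begin{equation}
L_k\triangleq1,\qquad L_{i-1}\triangleq\lfloor\kappa_iL_i+\xi_i\rfloor\quad(i=k,\dots,1).
\end{equation}

\begin{theorem}[Cut Bound and Exact Composition]\label{thm:cut}
If every directed path from $X$ to $V$ meets $\{Y_1,\dots,Y_k\}$, then
\[
\Gamma\le\E[\min\{n,L_0\}].
\]
Equality is attained, for all $n$ and all budgets, in the adaptive composition network, where $V=\{Y_1,\dots,Y_k\}$ and $\pa(Y_i)=\{X,Y_1,\dots,Y_{i-1}\}$.
\end{theorem}

Since $\E[L_0]=\prod_i\kappa_i$, this refines sub-additivity. For $n=2$ and $\kappa_i\le2$, it gives $2-\prod_i(2-\kappa_i)$, the erasure channel value of \cite{IW}. For larger $n$, the order of the rounds matters. When $n=3$, the budgets $(3/2,2)$ give $\Gamma=3$, while $(2,3/2)$ give $\Gamma=5/2$.

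\subsection{Decay through Unobserved Nodes}
A cut bound does not improve as the distance from $X$ to $V$ grows. To capture this effect, put $p_j\triangleq\min\{1,\kappa_j-1\}$, and let $\ch(j)$ be the set of children of $j$. Define, in reverse topological order,
\begin{equation}\label{eq:rec}
t_j\triangleq\begin{cases}\kappa_j,&j\in V,\\ \displaystyle p_j\sum_{i\in\ch(j)}t_i\prod_{l\in\ch(j)\setminus\{i\}}b_l,&j\notin V,\end{cases}
\qquad b_j\triangleq\min\{\kappa_j,1+t_j\}.
\end{equation}
Also, let $\perc$ be the probability that a directed path from $X$ to $V$ remains when each node $j\notin V\cup\{X\}$ is kept independently with probability $p_j$.

\begin{theorem}[Alphabet-free Decay]\label{thm:decay}
For every graph and every $n\ge2$,
\begin{equation}\label{eq:prod}
\Gamma\le\prod_{j\in\ch(X)}b_j,
\end{equation}
and
\begin{equation}\label{eq:perc}
\Big(\min_{j\in V}p_j\Big)\perc\le\Gamma-1\le\Big(\prod_{j\in V}\kappa_j\Big)\perc.
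\end{equation}
\end{theorem}

When the observed nodes have budgets above $1$, inequality \eqref{eq:perc} determines $\Gamma-1$ up to a factor that depends only on those budgets. Inequality \eqref{eq:prod} remains useful when $V$ is large. It gives the following analog of the Evans-Schulman estimate.

\begin{corollary}[Sharp Decay Rate]\label{cor:rate}
Fix an integer $d\ge1$ and $\epsilon>0$ with $d\epsilon(1+\epsilon)^{d-1}<1$. Consider all networks, with arbitrary $n$, in which $X$ has at most $m$ children, every other node has at most $d$ children, every budget is $1+\epsilon$, and every directed path from $X$ to $V$ has at least $k$ edges. For $m,k\ge1$, the supremum of $\cL(X\to V)$ over these networks is $\Theta\big(m(d\epsilon)^k\big)$, with constants depending only on $d$ and $\epsilon$.
\end{corollary}

\begin{proof}
Put $\kappa=1+\epsilon$ and $\beta=d\epsilon\kappa^{d-1}<1$. Let $s_h$ be the largest $t_j$ among nodes at directed distance at least $h$ from $V$, or $0$ if there is none. Reverse induction in \eqref{eq:rec} gives $s_0\le\kappa$. Moreover,
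\[
s_h\le d\epsilon\,s_{h-1}\min\{\kappa,1+s_{h-1}\}^{d-1}.
\]
The first term in the minimum gives $s_h\le\kappa\beta^h$. The second then gives $s_h\le\kappa(d\epsilon)^he^{(d-1)\kappa/(1-\beta)}$. By \eqref{eq:prod}, $\cL(X\to V)\le ms_{k-1}$.

Conversely, let $X$ consist of $m$ bits. Feed each bit to the root of its own complete $d$-ary tree with $k$ levels, and observe all leaves. Each node multiplies its input bit by an independent Bernoulli$(\epsilon)$ variable, so its exponent is $1+\epsilon$. Then $\cL(X\to V)=m\log(1+q_k)\ge mq_k\log2$, where $q_1=\epsilon$ and $q_{h+1}=\epsilon(1-(1-q_h)^d)$. Since $d\epsilon q_h(1-q_h)^{d-1}\le q_{h+1}\le d\epsilon q_h$, we get
\[
q_k\ge\epsilon(d\epsilon)^{k-1}\prod_{h\ge0}\big(1-\epsilon(d\epsilon)^h\big)^{d-1}.
\]
The infinite product is positive because $d\epsilon<1$.
\end{proof}

\subsection{Cascades}
Consider $X\to Y_1\to\dots\to Y_k$ with $V=\{Y_k\}$ and budgets $\kappa_i=1+\epsilon_i>1$. Define
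\[
\cI\triangleq\{i:\epsilon_i<1\},\qquad\Pi\triangleq\prod_{i\in\cI}\epsilon_i,\qquad\rho\triangleq\min\Big\{n-1,\ \min_{i\in[k]}\max\{\epsilon_i,1/\epsilon_i\}\Big\}\ge1.
\]

\begin{theorem}[Parity Law for Cascades]\label{thm:chain}
If $|\cI|$ is odd, then $\Gamma=1+\Pi$. If $|\cI|$ is even, then
\[
1+\lfloor\rho\rfloor\Pi\le\Gamma\le1+\rho\,\Pi.
\]
In the even case, if $k\ge2$ and all budgets are equal, then $\rho$ in the upper bound can be replaced by $\lfloor\rho\rfloor+(\rho-\lfloor\rho\rfloor)^{k/2}$.
\end{theorem}

For example, if $n\ge11$ and every budget is $1.1$, then $\Gamma-1$ equals $10^{-1},10^{-1},10^{-3},10^{-3}$ for $k=1,2,3,4$. So $\tm-1$ is not sub-multiplicative over two channels. The theorem nevertheless implies that any three channels in cascade satisfy
\[
\tm(K_1K_2K_3)-1\le\prod_{i=1}^3\big(\tm(K_i)-1\big).
\]

\section{Conclusion and Future Directions}
We determined the optimal bound on maximal leakage after one more node of a Bayesian network is observed, with no assumption on the channels. We also obtained the exact adaptive composition theorem for finite secrets and decay bounds that hold uniformly over alphabets.

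We have not determined $\Gamma$ exactly for a general graph. Even for cascades, Theorem \ref{thm:chain} leaves a gap when $|\cI|$ is even and $\rho$ is not an integer. We also do not know whether Corollary \ref{cor:rate} holds under the weaker condition $d\epsilon<1$.

\appendices
\section{Proof of Theorem \ref{thm:cut}}
If $g$ is affine between consecutive integers and $\xi$ is uniform on $[0,1)$, then
\begin{equation}\label{eq:round}
\E[g(\lfloor t+\xi\rfloor)]=g(t).
\end{equation}

\emph{Upper bound.} Put $C=\{Y_1,\dots,Y_k\}$. Let $B$ be the set of non-source nodes $j$ such that every directed path from $X$ to $j$ meets $C$. Then $V\cup C\subseteq B$, and every parent of a node in $B\setminus C$ lies in $B$. By data processing, $\tm(P_{V|X})\le T_1(P_{B|X})$.

Remove the nodes of $B$ in reverse topological order. Let $U$ be the node being removed and $W$ the set that remains, so that $U>W$. If $U\notin C$, then $\pa(U)\subseteq W$, and hence $T_\ell(P_{W,U|X})=T_\ell(P_{W|X})$ for all $\ell$. If $U=Y_i$, then \eqref{eq:list} and \eqref{eq:round} give
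\[
T_\ell(P_{W,U|X})\le T_{\kappa_i\ell}(P_{W|X})=\E\big[T_{\lfloor\kappa_i\ell+\xi_i\rfloor}(P_{W|X})\big]
\]
for $\ell\in[n]$. This also holds for $\ell>n$, where all terms equal $n$. After all removals, we obtain $T_1(P_{B|X})\le\E[T_{L_0}(P_{\emptyset|X})]=\E[\min\{n,L_0\}]$.

\emph{Equality.} The construction adapts systematic sampling \cite{Madow}. The images of $0,1,\dots,n$ cut the circle $\R/\kappa_i\mathbb Z$ into finitely many arcs. Take these arcs as the alphabet of $Y_i$, and let $\mu_i(y)$ be the length of the arc $y$.

We maintain a set of candidates $S_i\subseteq[n]$ determined by $y_1,\dots,y_i$, starting from $S_0=[n]$. If $x$ is the $r$th smallest element of $S_{i-1}$, the $i$th channel draws a uniform point of $[r-1,r)$, reduces it modulo $\kappa_i$, and outputs the arc containing it. Inputs outside $S_{i-1}$ use $[0,1)$. Since $\kappa_i\ge1$, each arc $y$ has probability $0$ or $\mu_i(y)$, so $\mu_i$ is a $\kappa_i$-majorant. Let $S_i$ consist of the elements of $S_{i-1}$ that give $y_i$ positive probability. Then
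\begin{equation}\label{eq:flat}
P_{V|X}(y_1,\dots,y_k|x)=\I\{x\in S_k\}\prod_i\mu_i(y_i).
\end{equation}

Fix a history with $|S_{i-1}|=s$. The interval $[0,s)$ covers each point of the circle $\lfloor s/\kappa_i\rfloor$ or $\lceil s/\kappa_i\rceil$ times, and $s/\kappa_i$ times on average. So under the PMF $\mu_i/\kappa_i$, the size $|S_i|$ has the law of $\lfloor s/\kappa_i+\xi\rfloor$. Put $h_i(t)=\E[\min\{t,L_i\}]$, which is affine between consecutive integers. Two applications of \eqref{eq:round} give
\[
h_{i-1}(s)=\E[\min\{s,\kappa_iL_i\}]=\kappa_ih_i(s/\kappa_i)=\sum_{y_i}\mu_i(y_i)h_i(|S_i|).
\]
Iterating, $h_0(n)=\sum_{y_1,\dots,y_k}\min\{|S_k|,1\}\prod_i\mu_i(y_i)$. By \eqref{eq:flat}, this equals $\tm(P_{V|X})$. \qed

\section{Proof of Theorem \ref{thm:decay}}
Number the non-source nodes $1,\dots,M$ in topological order. Fix channels $K_j$ with $\kappa_j$-majorants $\mu_j$, and let $R_j$ be the PMF $\mu_j/\kappa_j$. Write $b_S=\prod_{j\in S}b_j$.

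\emph{Step 1: A stronger claim.} A \emph{base system} is a family $H=(H_j)_{j\in[M]}$ of channels in which $H_j$ reads only the non-source parents of $j$ and has majorant $\mu_j$. For $S\subseteq[M]$, generate the nodes in order as follows. Each $j\notin S$ uses $H_j$. Each $j\in S$ uses an arbitrary channel $G_j$ with majorant $\mu_j$, which may read \emph{all} of the nodes $1,\dots,j-1$. Let $\cP(H,S)$ be the set of laws of $V$ obtained in this way. We claim that, for all $H$ and $S$,
\begin{equation}\label{eq:claim}
\sum_v\sup_{P\in\cP(H,S)}P(v)\le b_S.
\end{equation}
This implies \eqref{eq:prod}. Indeed, take $S=\ch(X)$, with $H_j=K_j$ for $j\notin S$ and $H_j=R_j$ for $j\in S$. Then $P_{V|X=x}\in\cP(H,S)$ for every $x$.

We prove \eqref{eq:claim} for all $H$ at once, by induction on the integer $\sum_{j\in S}2^{M-j}$. If $S$ is empty, both sides equal $1$. Otherwise, let $j=\max S$ and $S'=S\setminus\{j\}$. The induction hypothesis applies to the union of $S'$ with any subset of $\{j+1,\dots,M\}$.

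Since $G_j\le\kappa_jR_j$, applying the hypothesis to $S'$, with $H_j$ replaced by $R_j$, bounds the left side of \eqref{eq:claim} by $\kappa_jb_{S'}$. This settles the case $j\in V$. It remains to prove the bound $(1+t_j)b_{S'}$ when $j\notin V$. Fix $P\in\cP(H,S)$, and let $P'\in\cP(H,S')$ be obtained by replacing $G_j$ with $H_j$.

\emph{Step 2: Expanding $P-P'$ along paths.} Let $\pi=(j_1,\dots,j_r)$ be a directed path with $j_1=j$ and $j_1,\dots,j_{r-1}\notin V$. A \emph{$\pi$-term} is the $V$-marginal of a signed measure given by a product of kernels of the following form.
\begin{itemize}
\item Each node before $j$ uses the same channel as in $P$.
\item Each of $j_1,\dots,j_{r-1}$ holds a \emph{pair} of symbols, drawn by some channel from the earlier variables.
\item Node $j_r$ has a kernel $G-G'$, where $G$ and $G'$ are channels from the earlier variables with majorant $\mu_{j_r}$.
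\item Every other node $l$ uses $H_l$, and reads one fixed coordinate of each parent that holds a pair.
\end{itemize}
Because $j=\max S$, the difference $P-P'$ is a $(j)$-term.

Consider a $\pi$-term with $j_r\notin V$. By \eqref{eq:tv}, $\|G-G'\|_{\mathsf{TV}}\le p_{j_r}$ for each value of the earlier variables. Hence, we can write
\[
G-G'=p_{j_r}\,\E[\delta_\zeta-\delta_{\zeta'}]
\]
for a random pair $(\zeta,\zeta')$ whose law depends on those variables, where $\delta_\zeta$ is the point mass at $\zeta$. Explicitly, with probability $\|G-G'\|_{\mathsf{TV}}/p_{j_r}$, draw $\zeta$ and $\zeta'$ from the normalized positive and negative parts of $G-G'$. Otherwise, or if $p_{j_r}=0$, take $\zeta=\zeta'$.

Let $j_r$ hold this pair. The $\pi$-term is then $p_{j_r}$ times the difference of two laws of $V$. In the first, all children of $j_r$ read $\zeta$, and in the second they all read $\zeta'$. Switch the children from $\zeta$ to $\zeta'$ one at a time. When child $i$ is switched, the resulting difference has a difference of two rows of $H_i$ at node $i$, and a channel at every other node. So it is a $(\pi,i)$-term. Thus, the $\pi$-term equals $p_{j_r}$ times a sum of one $(\pi,i)$-term for each $i\in\ch(j_r)$. In particular, it vanishes if $j_r$ has no children.

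Repeat this until every remaining path ends in $V$. At the last node of such a path, use $G-G'\le\kappa_{j_r}R_{j_r}$. All other kernels are non-negative, so
\begin{equation}\label{eq:expand}
P(v)\le P'(v)+\sum_\pi\kappa_{j_r}\Big(\prod_{a<r}p_{j_a}\Big)P^\pi(v).
\end{equation}
The sum is over directed paths from $j$ that end at their first visit to $V$. The PMF $P^\pi$ is obtained from the corresponding $\pi$-term by giving node $j_r$ the law $R_{j_r}$.

\emph{Step 3: Applying the induction hypothesis.} Let $\partial\pi$ be the set of children of $j_1,\dots,j_{r-1}$ that are not on $\pi$. Let $H^\pi$ be $H$ with $H_l$ replaced by $R_l$ for every $l$ on $\pi$. We show that
\begin{equation}\label{eq:member}
P^\pi\in\cP(H^\pi,S'\cup\partial\pi).
\end{equation}
Marginalize out the pairs in the joint law that defines $P^\pi$. The conditional law of an unpaired node $l$, given the earlier unpaired nodes, is the average of its channel over the conditional law of the earlier pairs. If $l\notin\partial\pi$, this channel reads no pair and is unchanged. If $l\in\partial\pi$, the average is a mixture of rows of $H_l$, so it lies below $\mu_l$ (on histories of probability zero, use $R_l$). Finally, fill each position $l\in\{j_1,\dots,j_{r-1}\}$ with an independent symbol of law $R_l$, which no node reads. These positions are not in $V$, so \eqref{eq:member} follows.

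The system $H^\pi$ and the coefficients in \eqref{eq:expand} do not depend on $P$, and $\partial\pi\subseteq\{j+1,\dots,M\}$. Take suprema in \eqref{eq:expand}, sum over $v$, and apply the induction hypothesis to get
\[
\sum_v\sup_{P\in\cP(H,S)}P(v)\le b_{S'}\Big(1+\sum_\pi\kappa_{j_r}b_{\partial\pi}\prod_{a<r}p_{j_a}\Big).
\]
Since every $b_l\ge1$, we have $b_{\partial\pi}\le\prod_{a<r}b_{\ch(j_a)\setminus\{j_{a+1}\}}$. With this substitution, the sum over $\pi$ becomes the expansion of $t_j$ obtained by unrolling \eqref{eq:rec}. This proves \eqref{eq:claim}, and hence \eqref{eq:prod}.

\emph{Step 4: The percolation bounds.} Here we combine majorants with the disagreement coupling of \cite{BM,PW}. Fix $v$, and generate the unobserved nodes with the source set to $x$ and the nodes of $V$ held at $v$. Denoting this expectation by $\E_{x,v}$, the network factorization gives
\[
P_{V|X}(v|x)=\E_{x,v}[g]\prod_{j\in V}\mu_j(v_j),\qquad g\triangleq\prod_{j\in V}\frac{K_j(v_j|\pa(j))}{\mu_j(v_j)}\in[0,1],
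\]
with $0/0=0$. Couple the runs with inputs $x$ and $1$ node by node, and mark each unobserved node $j$ as kept independently with probability $p_j$. By \eqref{eq:tv}, any two rows of $K_j$ share a component of mass $1-p_j$. So we can arrange that the runs disagree at $j$ only if $j$ is kept and they disagree at one of its parents. The two values of $g$ then coincide unless a path from $X$ to $V$ remains. Therefore,
\[
P_{V|X}(v|x)\le P_{V|X}(v|1)+\perc\cdot\prod_{j\in V}\mu_j(v_j).
\]
Maximizing over $x$ and summing over $v$ proves the upper bound in \eqref{eq:perc}.

For the lower bound, let the children of $X$ read it as the bit $\I\{X\ne1\}$. Let each node $j$ output the OR of its parents' bits times an independent Bernoulli$(p_j)$ variable. Its exponent is at most $1+p_j\le\kappa_j$. All nodes are $0$ when $X=1$, so $\tm(P_{V|X})-1$ is the probability that some node of $V$ equals $1$ when $X\ne1$. Conditioning on the Bernoulli variables of the unobserved nodes shows that this is at least $\perc\cdot\min_{j\in V}p_j$. \qed

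\section{Proof of Theorem \ref{thm:chain}}
\emph{Upper bounds.} Let $K_i$ be the $i$th channel, with $\kappa_i$-majorant $\mu_i$. For $i\notin\cI$, put $\bar K_i=K_i$. For $i\in\cI$, put
\[
\bar K_i(u|z)\triangleq\frac{\mu_i(u)-K_i(u|z)}{\epsilon_i}.
\]
This is a channel, and it has the majorant $\mu_i/\epsilon_i$ of mass $1+1/\epsilon_i$. Let $W=K_1\cdots K_k$ and $\bar W=\bar K_1\cdots\bar K_k$. Since $\bar W$ has $n$ rows, data processing gives $\tm(\bar W)\le1+\rho$.

If a row vector $a$ has sum zero, then so does $a\bar K_i$, and $aK_i=-\epsilon_i\,a\bar K_i$ for $i\in\cI$. Hence, the rows of the two cascades satisfy
\[
W_x-W_1=(-1)^{|\cI|}\,\Pi\,(\bar W_x-\bar W_1).
\]
Maximizing over $x$ in each column and summing over the columns gives
\begin{equation}\label{eq:parity}
\tm(W)-1=\begin{cases}\Pi\,\big(1-\tau(\bar W)\big),&|\cI|\text{ odd},\\ \Pi\,\big(\tm(\bar W)-1\big),&|\cI|\text{ even}.\end{cases}
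\end{equation}
The two expressions are at most $\Pi$ and $\rho\,\Pi$, respectively.

\emph{Lower bounds.} The binary network in Step 4 of Appendix B has $\tm(W)=1+\prod_ip_i=1+\Pi$, which settles the odd case. In the even case, let $q=\lfloor\rho\rfloor+1$, and precede the first channel by a map of $[n]$ onto $[q]$. Let $\mathrm{Id}$ and $J$ be the $q\times q$ identity and all-ones matrices. For $i\notin\cI$, take $K_i=\mathrm{Id}$, whose exponent is $q\le\kappa_i$. For $i\in\cI$, take $K_i=(\kappa_i/q)J-\epsilon_i\mathrm{Id}$. This is a channel because $q\le1+1/\epsilon_i$, and its exponent is $\kappa_i$. The product is $\Pi\,\mathrm{Id}+(1-\Pi)J/q$, whose exponent is $1+\lfloor\rho\rfloor\Pi$.

\emph{Equal budgets.} We use a finite-dimensional form of the classical eigenvalue estimate for products of nuclear operators (cf.\ \cite{Pietsch}). If $\rho=n-1$, there is nothing to prove. Otherwise, every $\bar K_i$ has exponent at most $1+\rho$. Let $D$ be a maximum likelihood decoder from $Y_k$ to $[n]$ for $\bar W$, so that $\tm(\bar W)=\operatorname{tr}(\bar WD)$. Let $B$ be the block-cyclic stochastic matrix with blocks $\bar K_1,\dots,\bar K_{k-1},\bar K_kD$, indexed by the disjoint union of the alphabets of $X,Y_1,\dots,Y_{k-1}$. Then $\tm(B)\le k(1+\rho)$.

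Schur's inequality states that the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. For a strictly positive majorant $\nu$ of $B$, apply it to $\operatorname{diag}(\nu)^{1/2}B\operatorname{diag}(\nu)^{-1/2}$ to get
\[
\sum_i|\lambda_i(B)|^2\le\sum_{y,y'}\frac{\nu(y)B(y'|y)^2}{\nu(y')}\le\sum_{y,y'}\nu(y)B(y'|y)=\|\nu\|_1.
\]
Taking the infimum over $\nu$ bounds the left side by $k(1+\rho)$. Block elimination gives $\det(\mathrm{Id}-zB)=\det(\mathrm{Id}-z^k\bar WD)$. So the non-zero eigenvalues of $B$ are all the $k$th roots of the non-zero eigenvalues $\theta_i$ of $\bar WD$, with multiplicity. The numbers $a_i=|\theta_i|^{2/k}$ therefore have sum at most $1+\rho$, and they lie in $[0,1]$ because $\bar WD$ is stochastic. By convexity of $a\mapsto a^{k/2}$,
\[
\tm(\bar W)\le\sum_ia_i^{k/2}\le1+\lfloor\rho\rfloor+(\rho-\lfloor\rho\rfloor)^{k/2}.
\]
Substituting this into \eqref{eq:parity} finishes the proof. \qed

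\end{document}
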